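\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title[Input convex networks with arbitrary activation functions]{Nearly Optimal Input Convex Neural Network Approximation with Arbitrary Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With a special activation function, a network of fixed size can approximate every continuous function on a $d$-dimensional cube. The authors of \cite{MMY24} achieved this with $\mathcal{O}(d)$ parameters by reusing sub-networks in a Kolmogorov superposition. We determine how much of this property survives when a convex function is approximated by an input convex neural network. The parameter count survives: for an explicit convex activation function, iterating one block of two neurons approximates every convex function with at most $8d+14$ nonzero parameters. The fixed size does not. For every $d\ge2$, we prove that accuracy $\epsilon$ requires $\Omega(\epsilon^{-d/2}/\log(1/\epsilon))$ neurons. This holds at any depth, even if each neuron has its own activation function adapted to the target, the error is measured in $L^1$, and the Hessian of the target is arbitrarily close to the identity. Since $\mathcal{O}(\epsilon^{-d/2})$ ReLU neurons suffice, no designed or learned activation function improves on ReLU by more than a logarithmic factor. In particular, input convex Kolmogorov--Arnold networks do not escape the curse of dimensionality.
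\end{abstract}

\maketitle

\section{Introduction}

Many learning tasks call for a model that is guaranteed to be convex in its input. The standard choice is the input convex neural network (ICNN) of \cite{AXK17}, in which the activation functions are convex and nondecreasing and the weights between neurons are nonnegative. ICNNs are used in optimal control \cite{CSZ19}, optimal transport \cite{MTOL20}, and density estimation \cite{HCTC21}. Their theory has developed in several directions, including universal approximation \cite{CSZ19,HCTC21}, the description of the piecewise linear functions that a given architecture represents \cite{GMSG25}, and lower bounds on the depth or size of ReLU models \cite{BBHRY25,HL24}. See \cite{PK26} for recent work on approximation that preserves convexity.

For unconstrained networks, the choice of activation function can change the required size completely. The activation function of \cite{MP99} allows one fixed architecture to approximate every continuous function on a cube to any accuracy. This is known as the super approximation property. Elementary activation functions with this property were found in \cite{SYZ22,Y21}, and \cite{CWW26} recently showed that the least possible number of hidden neurons is $d+1$. Most of these constructions pass through the Kolmogorov Superposition Theorem (KST) \cite{K57}, which reduces the target to finitely many univariate functions.

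KST has also inspired convex architectures. Input convex Kolmogorov--Arnold networks \cite{DW25,T25} replace the fixed activation function with learnable univariate convex functions. The benchmark for such models is the rate of a ReLU ICNN, which reaches accuracy $\epsilon$ on Lipschitz convex functions with $\mathcal{O}(\epsilon^{-d/2})$ neurons \cite{BGS15,CSZ19,D74}. To our knowledge, it has been open whether better activation functions can lower this exponent. The lower bounds of \cite{BBHRY25,HL24} use the polyhedral structure of ReLU, and arguments based on the VC dimension need restrictions on the activation function.

Our starting point is \cite{MMY24}. Its authors make each univariate function cost a constant number of parameters, and then evaluate the same sub-networks repeatedly. This gives the super approximation property with $\mathcal{O}(d)$ parameters and a number of evaluations that does not depend on $\epsilon$. We ask whether either feature can be retained in an ICNN.

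We answer both parts of this question. First, repeated evaluation does carry over. With one explicit activation function and at most $8d+14$ nonzero parameters, we approximate every convex function to any accuracy. For smooth strongly convex targets, the construction uses $\mathcal{O}(\epsilon^{-d/2})$ evaluations (Theorem \ref{thm:upper}). Second, and this is the main result, essentially that many evaluations are necessary. For $d\ge2$, an ICNN needs $\Omega(\epsilon^{-d/2}/\log(1/\epsilon))$ neurons, even when every convex nondecreasing univariate function is available at the cost of one neuron (Theorem \ref{thm:lower}). The depth, the number of connections, and the magnitudes of the weights are unrestricted. The same theorem shows that approximating the gradient to accuracy $\delta$, as one does for an optimal transport map, needs $\Omega(\delta^{-d}/\log(1/\delta))$ neurons. Both exponents are sharp. We do not know whether the logarithm can be removed.

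Section \ref{sec:prelim} defines the networks and collects the ingredients of the proofs. Section \ref{sec:main} gives the construction, then the lower bound, and finally a single function that is hard to approximate at every small $\epsilon$.

\section{Preliminaries}\label{sec:prelim}

An \emph{ICNN with $n$ neurons} is a function $\Phi:\R^d\to\R$ of the form
\begin{equation}\label{ICNN}
u_i=\sum_{j<i}w_{ij}z_j+A_i,\qquad z_i=\sigma_i\circ u_i\quad(1\le i\le n),\qquad \Phi=\sum_{j=1}^n w_jz_j+A.
\end{equation}
Here $w_{ij},w_j\ge0$, the functions $A_i,A:\R^d\to\R$ are affine, and each $\sigma_i:\R\to\R$ is convex and nondecreasing. All of $u_i$, $z_i$, and $\Phi$ are then convex.

Every convex function on $\R$ is the sum of an affine function and $\sigma_1(t)+\sigma_2(-t)$, with $\sigma_1,\sigma_2$ convex and nondecreasing. Therefore, an input convex Kolmogorov--Arnold network with $E$ univariate functions (convex in the first layer, convex and nondecreasing afterwards) is an ICNN with at most $2E$ neurons. This includes superpositions $\sum_i g_i(\sum_j h_{ij}(x_j))$ with convex $h_{ij}$ and convex nondecreasing $g_i$.

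Our construction uses the single activation function
\begin{equation}\label{act}
\sigma_*(t):=\begin{cases}\max\{t,0\},&t\le1,\\ t^2+\sin\sqrt t-\sin 1,&t\ge1.\end{cases}
\end{equation}
It is convex and nondecreasing, because its slope jumps upward at $0$ and $1$, and $\sigma_*''\ge3/2$ on $(1,\infty)$.

Let $Q:=[-1,1]^d$. For $0<\eta<1$, define the class of targets
\[
\F_\eta:=\{f\in C^2(\R^d): f(0)=0,\ \nabla f(0)=0,\ (1-\eta)I\preceq\nabla^2f\preceq(1+\eta)I\}.
\]
We write $t_+:=\max\{t,0\}$, $B(x,r)$ for a closed Euclidean ball, $B_r:=B(0,r)$, and $\avg_E g$ for the mean of $g$ over $E$. The set of all subgradients of $g$ at points of $E$ is $\partial g(E)$. Unless stated otherwise, constants depend only on $d$ and $\eta$. The unnumbered constants $c,C>0$ may change from line to line.

We begin with two known results. The first is the ReLU benchmark, whose short proof we recall.

\begin{theorem}[{\cite{BGS15,CSZ19,D74}}]\label{thm:relu}
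Let $f:\R^d\to\R$ be convex with $\partial f(Q)\subseteq B_L$, and let $0<\epsilon<1$. There is a ReLU ICNN $\Phi$ with at most $C(d,L)\epsilon^{-d/2}$ neurons such that $|f-\Phi|\le\epsilon$ on $Q$. If $f\in\F_\eta$, then also $|\nabla f-\nabla\Phi|\le C\sqrt\epsilon$ almost everywhere on $Q$.
\end{theorem}

\begin{proof}
Choose a maximal family of pairs $y_t\in Q$, $p_t\in\partial f(y_t)$, $0\le t\le T$, for which the points $y_t+p_t$ are $\sqrt\epsilon$-separated. Then $T\le C(d,L)\epsilon^{-d/2}$. Put $\ell_t(x):=f(y_t)+p_t\cdot(x-y_t)$. Given $x\in Q$ and $p\in\partial f(x)$, some $t$ satisfies
\[
0\le f(x)-\ell_t(x)\le(p-p_t)\cdot(x-y_t)\le\tfrac14|x+p-y_t-p_t|^2\le\epsilon.
\]
The function $\Phi:=\max_t\ell_t$ is an ICNN, since
\begin{equation}\label{chain}
Y_0:=0,\quad Y_t:=(Y_{t-1}+\ell_{t-1}-\ell_t)_+\quad\text{gives}\quad\max_{0\le t\le T}\ell_t=Y_T+\ell_T.
\end{equation}
If $f\in\F_\eta$ and $\Phi(x)=\ell_t(x)$, then $(1-\eta)|x-y_t|^2\le2\epsilon$. Hence $|\nabla f(x)-p_t|\le C\sqrt\epsilon$.
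\end{proof}

\begin{theorem}[{Kronecker, \cite[Theorem 444]{HW}}]\label{thm:kron}
If $\theta_1,\dots,\theta_T\in\R$ are linearly independent over $\mathbb{Q}$, then $\{(\lambda\theta_1,\dots,\lambda\theta_T):\lambda\ge1\}$ is dense modulo $2\pi$.
\end{theorem}

The lower bound rests on a linear functional that is nonnegative on convex functions of fewer than $d$ linear forms, but negative on a small perturbation of $|x|^2/2$. Related functionals express the difference between the convex order of measures and the convex order of their one-dimensional projections \cite{EH92}. We need a quantitative version, together with its behavior under an activation function.

To measure how far a convex function is from being affine, set
\[
N(g):=\avg_{B_2}g-\avg_{B_1}g,\qquad C_0:=4^{d+1}.
\]

\begin{lemma}\label{lem:convex}
Let $g:\R^d\to\R$ be convex, $p\in\partial g(0)$, and $\tilde g(x):=g(x)-g(0)-p\cdot x\ge0$. Then
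\[
\avg_{B_2}\tilde g\le2N(g),\qquad \max_{B_{3/2}}\tilde g\le4^d\avg_{B_2}\tilde g,\qquad\partial g(B_1)\subseteq B(p,C_0N(g)).
\]
\end{lemma}

\begin{proof}
We have $N(g)=N(\tilde g)$ and $\tilde g(x/2)\le\tilde g(x)/2$, which gives the first bound. The second is Jensen's inequality on $B(x,1/2)\subseteq B_2$. If $y\in B_1$ and $0\ne q\in\partial\tilde g(y)$, then $|q|/2\le\tilde g(y+q/(2|q|))\le2\cdot4^dN(g)$. This gives the third.
\end{proof}

For a unit vector $e$, let $W_e(g):=\max\{e\cdot(p-q):p,q\in\partial g(B_1)\}$. In the rest of this section, $d\ge2$.

\begin{lemma}\label{lem:test}
There are smooth functions $\varphi,\psi$ with compact support in $\{1/4<|x|<1/2\}$ and a constant $C_1$ such that $-\eta I\preceq\nabla^2\varphi\preceq\eta I$ and the functional
\[
\Lambda(g):=N(g)+\int g\,\Delta\psi
\]
satisfies
\begin{gather}
\Lambda\big(\tfrac12|x|^2+\varphi\big)\le-1,\label{neg}\\
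\Lambda(g)\ge\tfrac12N(g)-C_1W_e(g)\quad\text{for all convex $g:\R^d\to\R$ and all unit vectors $e$.}\label{width}
\end{gather}
\end{lemma}

\begin{proof}
Fix a nonzero smooth $\chi:\R\to[0,1]$ with compact support in $(1/4,1/2)$. For a large $\omega$, put
\[
b(x):=\chi(|x|)\cos(\omega|x|),\qquad\varphi:=\frac{\eta}{2\omega^2}\,b,\qquad\psi:=Mb,\qquad M:=\frac{16}{\eta\int\chi(|x|)^2\,dx}.
\]
Then $\nabla^2\varphi=-\frac\eta2\,b\,xx^{\mathsf T}/|x|^2+\mathcal{O}(1/\omega)$, so the Hessian bound holds for large $\omega$. By the Riemann--Lebesgue lemma, as $\omega\to\infty$,
\[
\int\big(\tfrac12|x|^2+\varphi\big)\Delta\psi=M\int(d+\Delta\varphi)\,b\longrightarrow-\frac{M\eta}4\int\chi(|x|)^2\,dx=-4.
\]
Since $N(|x|^2/2)\le2$ and $N(\varphi)\to0$, we obtain \eqref{neg} for large $\omega$.

Next, we show that the integral of $b$ over any line is at most $C\omega^{-1/2}$ in absolute value. Parametrize a line at distance $r$ from the origin by arc length $t$, so that $|x|=\rho:=\sqrt{r^2+t^2}$. The part $|t|\le\omega^{-1/2}$ contributes at most $2\omega^{-1/2}$. On each remaining half-line, we use $|dt|=(\rho/|t|)\,d\rho$. The factor $\rho/|t|$ is nonincreasing in $\rho$, and it is at most $\omega^{1/2}$ for $\rho\le1/2$. The integral of $\chi(\rho)\cos(\omega\rho)$ over any interval is $\mathcal{O}(1/\omega)$. The second mean value theorem therefore bounds each half-line by $C\omega^{-1/2}$.

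Now write $x=y+te$ with $y\perp e$. Fix a smooth $\zeta\ge0$ supported in $(-1/2,1/2)$ with integral $1$, and define
\[
\psi_e(y+te):=\zeta(t)\int_\R\psi(y+se)\,ds,\qquad\Theta_e(y+te):=\int_{-\infty}^t(\psi-\psi_e)(y+se)\,ds.
\]
Both functions are smooth and supported in $\{|y|\le1/2,\ |t|\le1/2\}\subset B_{3/4}$. Moreover, $\psi=\psi_e+\partial_e\Theta_e$ and $|\psi_e|\le C\omega^{-1/2}$.

For convex $g$, the distribution $\Delta g=\Delta\tilde g$ is a nonnegative measure. Testing it against a fixed nonnegative cutoff that is supported in $B_1$ and equals $1$ on $B_{3/4}$, we get $\Delta g(B_{3/4})\le CN(g)$ from Lemma \ref{lem:convex}. Thus
\[
\Big|\int g\,\Delta\psi_e\Big|\le C\omega^{-1/2}N(g)\le\tfrac12N(g)
\]
for large $\omega$. We now fix $\omega$. Since $\int\Delta\Theta_e=0$, and the values of $\partial_eg$ on $B_1$ lie almost everywhere in an interval of length $W_e(g)$,
\[
\Big|\int g\,\Delta\partial_e\Theta_e\Big|=\Big|\int\partial_eg\,\Delta\Theta_e\Big|\le\|\Delta\Theta_e\|_{L^1}W_e(g).
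\]
The norm on the right does not depend on $e$, because $\psi$ is radial. This proves \eqref{width}.
\end{proof}

We fix these $\varphi$ and $\Lambda$. Observe that $\Lambda$ vanishes on affine functions and that
\begin{equation}\label{kernel}
\Lambda(g)=\int_{B_2}gk,\qquad\text{where $k$ is bounded and $k\ge0$ on $B_2\setminus B_1$.}
\end{equation}
By Lemma \ref{lem:convex}, there is a constant $C_2$ such that every convex $g$ satisfies
\begin{equation}\label{bounded}
|\Lambda(g)|\le\int_{B_2}\tilde g\,|k|\le C_2N(g).
\end{equation}
The next lemma shows that a negative value of $\Lambda$ uses up a whole ball of slopes.

\begin{lemma}\label{lem:ball}
There are constants $c_1>0$ and $R\ge2$ with the following property. Let $g:\R^d\to\R$ be convex, $p\in\partial g(0)$, and $\Lambda(g)<0$. Then $N(g)>0$, and there is a ball $D\subseteq B(p,C_0N(g))$ of radius $c_1N(g)$ such that, for every $q\in D$, the function $g(x)-q\cdot x$ attains its minimum over $\R^d$, and does so only in $\{|x|<R\}$.
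\end{lemma}

\begin{proof}
Write $N:=N(g)$, which is positive by \eqref{bounded}. By \eqref{width}, the convex hull $P$ of $\partial g(B_1)$ has width at least $N/(2C_1)$ in every direction. John's theorem \cite{J48} provides an ellipsoid inside $P$ whose $d$-fold dilation about its center contains $P$. Hence $P$ contains a ball of radius $2c_1N$, where $c_1:=1/(8dC_1)$. Let $D$ be the concentric ball of half that radius. Lemma \ref{lem:convex} gives $D\subseteq P\subseteq B(p,C_0N)$.

Given $q\in D$ and $x\in\R^d$, there are $y\in B_1$ and $p'\in\partial g(y)$ with $(p'-q)\cdot x\ge c_1N|x|$. Then
\[
g(x)\ge g(y)+p'\cdot(x-y)\ge g(0)+p'\cdot x+(p-p')\cdot y,
\]
so $g(x)-q\cdot x\ge g(0)+N(c_1|x|-C_0)$. This exceeds $g(0)$ whenever $|x|\ge R:=2+C_0/c_1$.
\end{proof}

The last ingredient says that an activation function cannot make $\Lambda$ negative where the slope of the neuron is large compared with its nonlinearity. The inequality has no error term, which is why the depth will play no role.

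\begin{lemma}\label{lem:act}
There is a constant $K$ with the following property. Let $u:\R^d\to\R$ be convex, $\sigma:\R\to\R$ be convex and nondecreasing, and $z:=\sigma\circ u$. If some $p\in\partial z(0)$ satisfies $|p|>KN(z)$, then
\[
\Lambda(z)\ge s\,\Lambda(u)\quad\text{for every }s\in\partial\sigma(u(0)).
\]
\end{lemma}

\begin{proof}
Put $c_2:=\frac14\avg_{B_2}(x_1-\frac32)_+>0$ and $K:=\max\{2C_0,C_2/c_2\}$. Subtracting a constant from $\sigma$, we may assume that $z(0)=0$. We first show that, for both signs,
\begin{equation}\label{hinge}
\Lambda\big((\pm z-t)_+\big)\ge0\quad\text{for all }t\ge0.
\end{equation}
Lemma \ref{lem:convex} gives $|z|\le\frac32|p|$ on $B_1$. If $t\ge\frac32|p|$, then $(\pm z-t)_+$ vanishes on $B_1$, and \eqref{hinge} follows from \eqref{kernel}. Otherwise, consider $r(x):=(\pm p\cdot x-t)_+$. Since $d\ge2$, there is a unit vector $e\perp p$, and $W_e(r)=0$. As $r\ge0=r(0)$, inequality \eqref{width} and Lemma \ref{lem:convex} yield
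\[
\Lambda(r)\ge\tfrac12N(r)\ge\tfrac14\avg_{B_2}r\ge c_2|p|.
\]
On the other hand, $|(\pm z-t)_+-r|\le z-p\cdot x$. By \eqref{bounded}, replacing $r$ with $(\pm z-t)_+$ changes $\Lambda$ by at most $C_2N(z)\le c_2|p|$. This proves \eqref{hinge}.

Since $p\ne0$, the function $\sigma$ is not constant. Let $t_0$ be its largest minimizer, or $t_0=-\infty$ if it has none. The restriction of $\sigma$ to $\{t\in\R:t\ge t_0\}$ is strictly increasing. Its inverse $\tau:\sigma(\R)\to\R$ is continuous and concave, and $\tau\circ z=\max\{u,t_0\}\ge u$.

By Lemma \ref{lem:convex}, $0\notin\partial z(B_1)$, so no point of $B_1$ minimizes $z$. Hence $u>t_0$ and $\tau\circ z=u$ on $B_1$. It follows from \eqref{kernel} that $\Lambda(\tau\circ z)\ge\Lambda(u)$.

Finally, note that $s\ge0$, and define $\theta(y):=y-s(\tau(y)-u(0))$ for $y\in\sigma(\R)$. This function is continuous and convex, and $\theta(0)=0$. It is nonnegative, because $y=\sigma(\tau(y))\ge s(\tau(y)-u(0))$. On the compact interval $z(B_2)$, it is a uniform limit of piecewise linear interpolants with a node at $0$. Each interpolant is a nonnegative combination of functions $(\pm y-t)_+$ with $t\ge0$. So \eqref{hinge} gives $\Lambda(\theta\circ z)\ge0$, and therefore $\Lambda(z)\ge s\Lambda(\tau\circ z)\ge s\Lambda(u)$.
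\end{proof}

\section{Main results}\label{sec:main}

We first carry the repeated evaluation idea of \cite{MMY24} over to ICNNs. As in that paper, a parameter of a reused block is counted once. Iteration of a single unconstrained block was studied in \cite{ZLZ23}. We borrow from \cite{SYZ22,Y21} the device of storing many values in one weight by means of Kronecker's theorem.

\begin{theorem}\label{thm:upper}
Let $f:\R^d\to\R$ be convex and $0<\epsilon<1$. There are an integer $T$, affine maps $\mathcal{L}_0,\mathcal{L}_1$, and a block $\mathcal{B}:\R^{2d+3}\to\R^{2d+3}$ with two $\sigma_*$ neurons such that
\[
\Phi:=\mathcal{L}_1\circ\underbrace{\mathcal{B}\circ\dots\circ\mathcal{B}}_{T\text{ times}}\circ\,\mathcal{L}_0
\]
is an ICNN with $2T$ neurons and $|f-\Phi|\le\epsilon$ on $Q$. The three maps have at most $8d+14$ nonzero parameters in total. If $f\in\F_\eta$, one can take $T\le C\epsilon^{-d/2}$.
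\end{theorem}

\begin{proof}
Choose $L>0$ with $\partial f(Q)\subseteq[-L,L]^d$; for $f\in\F_\eta$, take $L=2\sqrt d$. Given an integer $m\ge2$, let $m_j$ be the least power of the $j$-th prime that is at least $m$. Put
\[
T:=m_1\cdots m_d\le Cm^d,\qquad\alpha_j:=2\pi/m_j,\qquad p_t:=L(\cos t\alpha_1,\dots,\cos t\alpha_d).
\]
By the Chinese remainder theorem, every point of $[-L,L]^d$ is within $\pi L\sqrt d/m$ of some $p_t$ with $0\le t\le T$.

Let $\gamma_t:=\min_{y\in Q}(f(y)-p_t\cdot y)$ and $\ell_t(x):=p_t\cdot x+\gamma_t$. For $x,y\in Q$ and $p\in\partial f(x)$,
\[
f(y)-p_t\cdot y\ge f(x)-p_t\cdot x+(p-p_t)\cdot(y-x).
\]
Hence $0\le f(x)-\ell_t(x)\le2\sqrt d\,|p-p_t|$. If $f\in\F_\eta$, we may add $\frac{1-\eta}2|y-x|^2$ to the right-hand side of the display, which gives $f(x)-\ell_t(x)\le|p-p_t|^2/(2-2\eta)$. Thus $|f-\max_t\ell_t|\le\epsilon/2$ on $Q$ for large $m$, and $m\le C\epsilon^{-1/2}$ suffices when $f\in\F_\eta$.

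Next, we store the intercepts. For a nonzero integer vector $(k_1,\dots,k_T)$ whose first nonzero entry is $k_{t_0}$, the function $\beta\mapsto\sum_{t\ge t_0}k_t\sqrt{\beta+t}$ is analytic on $(-t_0,\infty)$. Its derivative is unbounded near $-t_0$, so it has at most countably many zeros. We can therefore pick $\beta\ge1$ such that the numbers $\sqrt{\beta+t}$, $1\le t\le T$, are linearly independent over $\mathbb{Q}$. Let $H>\max_t|\gamma_{t-1}-\gamma_t|$. Theorem \ref{thm:kron} provides $w\ge1$ such that $r_t:=w(\beta+t)$ satisfies
\begin{equation}\label{table}
\big|H\sin\sqrt{r_t}-(\gamma_{t-1}-\gamma_t)\big|\le\frac\epsilon{2T},\qquad1\le t\le T.
\end{equation}
Define $y_0:=0$ and
\begin{equation}\label{rec}
y_t:=\big(y_{t-1}+(p_{t-1}-p_t)\cdot x+H\sin\sqrt{r_t}\big)_+.
\end{equation}
Comparing with \eqref{chain} and using \eqref{table}, we get $|y_T-Y_T|\le\epsilon/2$. So $|f-(y_T+\ell_T)|\le\epsilon$ on $Q$.

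It remains to realize \eqref{rec} with one block. Let $S>0$ exceed all arguments of $(\cdot)_+$ in \eqref{rec} for $x\in Q$, and note that $S\sigma_*(t/S)=t_+$ for $t\le S$. The block maps $(a,b,r,q,y)\in\R^d\times\R^d\times\R^3$ to
\begin{gather*}
a_j'=2\cos(\alpha_j)a_j-b_j,\qquad b_j'=a_j,\qquad r'=r+w,\qquad q'=q+2wr+w^2,\\
y'=S\,\sigma_*\bigg(\frac1S\Big(y+\sum_{j=1}^d(b_j-a_j)+H\sigma_*(r)-Hq\Big)\bigg).
\end{gather*}
The map $\mathcal{L}_0$ sets $a_j=p_{1,j}x_j$, $b_j=p_{0,j}x_j$, $r=r_1$, $q=r_1^2-\sin1$, and $y=0$. By induction and \eqref{act}, for $x\in Q$ the input to the $t$-th evaluation is
\[
a_j=p_{t,j}x_j,\quad b_j=p_{t-1,j}x_j,\quad r=r_t,\quad q=r_t^2-\sin1,\quad y=y_{t-1}.
\]
Therefore, $\mathcal{L}_1:=y+\sum_jb_j+\gamma_T$ returns $y_T+\ell_T$.

The states $a,b,r,q$ are always affine in $x$, and the output of every neuron enters with a positive weight. So $\Phi$ has the form \eqref{ICNN}. The maps $\mathcal{L}_0$, $\mathcal{B}$, and $\mathcal{L}_1$ have at most $2d+2$, $5d+10$, and $d+2$ nonzero parameters respectively, which sum to $8d+14$.
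\end{proof}

Unlike in \cite{MMY24}, the number of evaluations in Theorem \ref{thm:upper} grows as $\epsilon\to0$. Our second result shows that this growth is unavoidable for every choice of activation functions.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $0<\eta<1$. There are $c,\epsilon_0>0$, depending only on $d$ and $\eta$, such that for each $0<\epsilon<\epsilon_0$ some $f\in\F_\eta\cap C^\infty(\R^d)$ has the following property. Every ICNN $\Phi$ with $n$ neurons that satisfies
\[
\|\Phi-f\|_{L^1(Q)}\le\epsilon\qquad\text{or}\qquad\|\nabla\Phi-\nabla f\|_{L^1(Q)}\le\sqrt\epsilon
\]
has
\[
n\ge\frac{c\,\epsilon^{-d/2}}{\log(1/\epsilon)}.
\]
\end{theorem}

\begin{proof}
For $0<h\le1/16$, a point $v\in B_{1/8}$, and a function $g$, put
\[
g^v(x):=g(v+hx),\qquad\Lambda_v(g):=\Lambda(g^v),\qquad N_v(g):=N(g^v).
\]
The main step is the following statement.

\medskip
\noindent\textbf{Claim.} \emph{Let $\Phi$ be an ICNN with $n$ neurons and $\|\Phi\|_{L^1(Q)}\le2^d(d+1)$. Let $V\subset B_{1/8}$ have pairwise distances at least $2Rh$. If $\Lambda_v(\Phi)\le-h^2/2$ for all $v\in V$, then $|V|\le Cn\log(1/h)$.}
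\medskip

We prove the claim by charging each $v$ to a neuron. Define
\[
G_v(g):=\avg_{B(v,1/2)}g-g(v),
\]
which is nonnegative for convex $g$. Apply Lemma \ref{lem:convex} to $x\mapsto g(v+x/4)$. Its first bound gives $G_v(g)\le C\|g\|_{L^1(Q)}$, so $G_v(\Phi)\le C_3$ for a constant $C_3$. Its second bound shows that, on $B(v,3/8)$, the function $g$ exceeds a supporting affine function at $v$ by at most $4^dG_v(g)$. This ball contains $B(v',2h)$ for all $v'\in V$. Hence
\begin{equation}\label{global}
N_{v'}(g)\le4^dG_v(g)\quad\text{for all convex $g$ and all }v,v'\in V.
\end{equation}

Now consider the linear functional
\[
\Psi_v:=\Lambda_v+\frac{h^2}{4C_3}G_v.
\]
It vanishes on affine functions, and $\Psi_v(\Phi)\le-h^2/4<0$. The output weights in \eqref{ICNN} are nonnegative, so $\Psi_v(z_i)<0$ for some $i$. We charge $v$ to the least such $i$. Since $w_{ij}\ge0$, this choice ensures that
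\begin{equation}\label{first}
\Psi_v(z_i)<0\le\Psi_v(u_i).
\end{equation}

Fix $i$, write $z:=z_i$ and $u:=u_i$, and let $V_i$ be the set of points charged to $i$. For $v\in V_i$, we have $\Lambda_v(z)<-h^2G_v(z)/(4C_3)\le0$. Together with \eqref{bounded} and \eqref{global}, this gives
\begin{equation}\label{range}
N_v(z)>0\quad\text{and}\quad N_v(z)\ge ch^2N_{v'}(z)\quad\text{for all }v,v'\in V_i.
\end{equation}

For each $v\in V_i$, choose $p_v\in\partial z^v(0)$. We assert that
\begin{equation}\label{critical}
|p_v|\le KN_v(z).
\end{equation}
Suppose not, and take $s\in\partial\sigma_i(u(v))$, so that $s\ge0$. Lemma \ref{lem:act} gives $\Lambda_v(z)\ge s\Lambda_v(u)$. Averaging the inequality $z(y)-z(v)\ge s(u(y)-u(v))$ over $B(v,1/2)$ gives $G_v(z)\ge sG_v(u)$. Thus $\Psi_v(z)\ge s\Psi_v(u)\ge0$, contrary to \eqref{first}.

We finish with a volume count in the space of slopes, in the manner of Alexandrov's maximum principle. By Lemma \ref{lem:ball} applied to $z^v$, and by \eqref{critical}, each $v\in V_i$ has a ball $D_v$ of radius $c_1N_v(z)$ with
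\[
D_v\subseteq B\big(0,(K+C_0)N_v(z)\big).
\]
For $q\in D_v$, the function $y\mapsto z(y)-q\cdot y/h$ has minimizers, and all of them satisfy $|y-v|<Rh$. These open neighborhoods of the points $v$ are disjoint. Therefore the balls $D_v$, $v\in V_i$, are disjoint as well.

Comparing volumes, we see that for any $a>0$, at most $(2(K+C_0)/c_1)^d$ points $v\in V_i$ have $N_v(z)\in[a,2a]$. By \eqref{range}, at most $C\log(1/h)$ such intervals cover all the values $N_v(z)$. Hence $|V_i|\le C\log(1/h)$, and summing over $i$ proves the claim.

We now define the target. Let $h:=\sqrt\epsilon/c_3$, where $c_3\in(0,1]$ is chosen below. Put $V^*:=2Rh\Z^d\cap B_{1/8}$, so that $|V^*|\ge ch^{-d}$, and
\[
f(x):=\frac12|x|^2+\sum_{v\in V^*}h^2\varphi\Big(\frac{x-v}h\Big).
\]
The summands have disjoint supports that avoid the origin. Thus $f$ is smooth and belongs to $\F_\eta$. On $B_2$, the function $f^v$ differs from $h^2(|x|^2/2+\varphi)$ by an affine function. By \eqref{neg}, $\Lambda_v(f)\le-h^2$ for all $v\in V^*$.

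Let $\Phi$ satisfy one of the two error bounds. The balls $B(v,2h)$, $v\in V^*$, lie in $Q$ and have disjoint interiors. We use \eqref{kernel} directly in the first case. In the second, we also use $\int k=0$ and the Poincar\'e inequality on each ball. This yields
\[
\sum_{v\in V^*}|\Lambda_v(\Phi-f)|\le Ch^{-d}\min\big\{\|\Phi-f\|_{L^1(Q)},\ h\|\nabla\Phi-\nabla f\|_{L^1(Q)}\big\}\le Cc_3h^{2-d}.
\]
Choose $c_3$ so that the right-hand side is at most $h^2|V^*|/4$. Then $V:=\{v\in V^*:\Lambda_v(\Phi)\le-h^2/2\}$ contains at least half of $V^*$.

For $\epsilon_0$ small enough, we have $h\le1/16$ and $\|\Phi-f\|_{L^1(Q)}\le1$. In the second case, the latter holds by the Poincar\'e inequality on $Q$ after adding a constant to $\Phi$, which changes neither $n$ nor $V$. Since $0\le f\le d$ on $Q$, the claim applies. It gives $n\ge ch^{-d}/\log(1/h)$, which is the desired bound.
\end{proof}

\begin{remark}
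The assumption $d\ge2$ is needed, since every convex function on $\R$ is an ICNN with two neurons. It also matters that the activation functions are univariate. For $f\in\F_\eta$ and $p\in\R^{d-1}$, the function $g_p(t):=\min_{y\in\R^{d-1}}(f(y,t)-p\cdot y)$ is convex, and
\[
0\le f(y,t)-\big(p\cdot y+g_p(t)\big)\le\frac{|p-\nabla_yf(y,t)|^2}{2(1-\eta)}.
\]
So a final maximum over $\mathcal{O}(\epsilon^{-(d-1)/2})$ such terms has error at most $\epsilon$ on $Q$. Theorem \ref{thm:lower} therefore does not extend to networks with max pooling of nonlinear units. This also shows that it does not follow from counting the information stored in the univariate functions.
\end{remark}

The target in Theorem \ref{thm:lower} depends on $\epsilon$. At the cost of two more logarithmic factors, one target works for all accuracies in the uniform norm.

\begin{example}
For $j\ge4$, let $h_j:=2^{-j}$. Let $U_j$ be the set of $v\in2Rh_j\Z^d\cap B_{1/8}$ such that $B(v,2h_j)$ lies in the slab $\{\frac1{16(j+1)}<x_1<\frac1{16j}\}$. Then $|U_j|\ge cj^{-2}h_j^{-d}$ for large $j$. Define
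\[
f_*(x):=\frac12|x|^2+\sum_{j\ge4}\sum_{v\in U_j}h_j^2\,\varphi\Big(\frac{x-v}{h_j}\Big).
\]
The supports are disjoint, so the series converges in $C^1$ and its gradient is $\eta$-Lipschitz. Thus $f_*$ is strongly convex and has a Lipschitz gradient.

Suppose that an ICNN $\Phi$ with $n$ neurons satisfies $|\Phi-f_*|\le\epsilon$ on $Q$, with $\epsilon$ small. Take the largest $j$ with $\epsilon\|k\|_{L^1}\le h_j^2/2$. By \eqref{neg} and \eqref{kernel}, the claim in the preceding proof applies with $h=h_j$ and $V=U_j$. Hence
\[
n\ge\frac{c\,\epsilon^{-d/2}}{\log^3(1/\epsilon)}.
\]
In particular, $f_*$ is not a finite superposition of the form \eqref{ICNN} on $Q$, nor a uniform limit of such superpositions of bounded size. There is thus no input convex version of KST in any dimension $d\ge2$.
\end{example}

Theorems \ref{thm:relu} and \ref{thm:lower} together show that, for $d\ge2$, the number of neurons required for accuracy $\epsilon$ is of order $\epsilon^{-d/2}$ up to one logarithmic factor, even with the best choice of activation functions. This holds on $\F_\eta$ and, after rescaling the target, on convex functions with any prescribed positive Lipschitz constant, in every $L^p(Q)$ norm with $1\le p\le\infty$. By Theorem \ref{thm:upper}, this nearly optimal size is attained on $\F_\eta$ with only $\mathcal{O}(d)$ parameters.

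\end{document}
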